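# Regret Minimization in Noisy Bounded-Memory Games Needs Exponentially Many Rounds Exactly When No Action Is Least Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor sees a noisy signal of what an employee does, and the signal depends on how the audit is run. Bounded-memory games model this interaction when payoffs depend on recent signals. Blocki, Christin, Datta and Sinha proved that regret below $1/(8n^\beta)$ cannot be achieved efficiently in such games with $n$ states, unless NP = RP. Their reduction uses one specially designed, noiseless signal.

We determine which signals make the problem hard. Fix any rule for generating the signal from the two players' actions. If no defender action is less noisy than all the others, in the sense of Körner and Marton, then even a constant regret bound requires $2^{n^{\Omega(1)}}$ rounds. This needs no complexity assumption, and it applies to binary actions and arbitrarily weak binary signals. For rules of full support we prove the converse: a least noisy action makes polynomially many rounds sufficient. Under a standard cryptographic assumption, polynomial time is achievable for such a rule exactly when at most one player influences the signal.

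## 1 Introduction

Consider a hospital (the defender) that audits an employee (the adversary). Each day the hospital chooses a test, the employee chooses whether to misuse a record, and the test raises a flag with a probability that depends on both choices. The hospital's costs depend on the flags of the last $m$ days. It would like to do nearly as well as the best *fixed strategy*, a rule that maps the last $m$ flags to a test.

Blocki, Christin, Datta and Sinha [1] introduced *bounded-memory games* to study this question. Their main theorem says that, with imperfect information, no efficient algorithm achieves regret $\gamma<1/(8n^\beta)$ against an oblivious adversary unless NP = RP. Here $n$ is the number of states and $\beta>0$ is any constant. Under the randomized exponential time hypothesis they reach $\gamma<1/(8\log^2 n)$.

Their reduction designs the rule that generates the signals, and it uses the signals as error-free memory. A hospital's tests are given, and they make mistakes. Noise might be expected to remove the difficulty, because it makes every fixed strategy forget its past within polynomially many rounds. We therefore fix an arbitrary signal rule $W$, called a *monitoring structure*, and ask whether the games built on it are hard.

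The answer depends on a classical order on channels. Call a defender action *least noisy* if it reveals at least as much as any other action about every random variable correlated with the adversary's move. Table 1 gives the classification.

| Monitoring structure | Rounds needed | Efficient algorithm |
|---|---|---|
| At most one player influences the signal | polynomial | yes (Theorem 4) |
| Both do, and some action is least noisy | polynomial (Theorem 3) | no, assuming pseudorandom functions in NC¹ (Theorem 2) |
| No action is least noisy | $2^{n^{\Theta(1)}}$, even for a constant $\gamma$ (Theorem 1) | no, unconditionally |

**Table 1.** The classification for structures of full support. Theorems 1 and 2 do not need full support.

Theorem 1 covers the structure used in [1]. It therefore strengthens both hardness theorems of that paper: the assumption disappears, $\gamma$ becomes a constant, and the bound becomes exponential. Its main content is that the same holds for *every* structure without a least noisy action, however noisy. Theorem 3 shows that no other structure of full support has this property.

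## 2 Related Work

The reduction in [1] builds on Even-Dar, Kakade and Mansour [2]. For Markov decision processes with adversarial transitions, Abbasi-Yadkori et al. [3] derived computational hardness from learning parities. Tian et al. [4] proved unconditional lower bounds that are exponential in the horizon, using a masked combination lock. Further bounds of this kind appear in [5, 6, 7]. Feige, Koren and Tennenholtz [8] proved that average regret against stateful policies can be $\Omega(\log^{-3/2}T)$. These constructions choose transitions or feedback to suit the proof. Here the transitions are prescribed by $W$, and we choose only the payoffs and the adversary.

Both [1] and Liu et al. [9] observe that a player with a sliding window can use actions to remember the distant past. The classification of partial monitoring games [10] has a similar aim to ours, but it concerns rates in $T$ for games without state. We know of no earlier classification of monitoring structures for games with memory.

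Several of our tools come from information theory and cryptography.

- The less noisy order is due to Körner and Marton [11], and its description by concavity to van Dijk [12]. Csiszár and Körner [13] connected it to secrecy.
- The random variables in Claim 1 are modeled on randomized time division for broadcast channels [14].
- Our share probes are a weak form of oblivious transfer over a noisy channel [15], chained into a lock in the spirit of [4]. Our ticket probes are keyed fuzzy extractors [16].
- Theorem 2 follows the approach of Kearns and Valiant [17] to the hardness of learning automata.
- Claim 7 uses the duality between two-point tests and linear estimators; see [18].

## 3 Preliminaries

A *monitoring structure* $W$ consists of finite action sets $\mathcal X_D,\mathcal X_A$, a finite outcome set $\mathcal O$ with $|\mathcal O|\ge2$, and a distribution $W(\cdot\mid d,a)$ on $\mathcal O$ for each pair of actions. It has *full support* if all these probabilities are positive. It is *two-sided* if it depends on both $d$ and $a$.

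A game in the class $\mathcal G(W)$ has a memory $m\ge1$, states $\mathcal O^m$, an initial state $\sigma_0$, and a payoff function $P:\mathcal O^m\times\mathcal X_D\times\mathcal X_A\to[0,1]$. Write $n=|\mathcal O|^m$. In round $t$ the players choose $d^t$ and $a^t$, the defender earns $P(\sigma^t,d^t,a^t)$, and an outcome $O^t$ is drawn from $W(\cdot\mid d^t,a^t)$. The state lists the last $m$ outcomes, with $\sigma_0$ supplying those before round 1.

The defender knows the game. His *view* consists of his actions, the outcomes and his payoffs. With *perfect information* he also sees the adversary's past actions. Throughout, $W$ is fixed and constants may depend on it. Entropies are in bits.

**Comparing actions.** Let $U$ be a finite random variable jointly distributed with the adversary's action $a$, and let $O_d$ be drawn from $W(\cdot\mid d,a)$.

**Definition 1.** Action $d$ is *less noisy* than $d'$, written $d\succeq d'$, if $I(U;O_d)\ge I(U;O_{d'})$ for every joint law of $(U,a)$. An action $d$ is *least noisy* if $d\succeq d'$ for all $d'$.

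For a mixed adversary action $p$, let $h_d(p)$ be the entropy of the outcome under $d$. If $U$ selects $p$ from a finitely supported distribution $\pi$, then $I(U;O_d)$ equals
$$I_d(\pi)=h_d(\mathbb E_\pi p)-\mathbb E_\pi h_d(p).$$
Thus $d\succeq d'$ exactly when $h_d-h_{d'}$ is concave. A structure with no least noisy action is necessarily two-sided. We call $p$ *interior* if it gives every action positive probability.

**Hashing.** A *random hash* is a random function whose values at any two distinct points are independent and uniform. For inputs and outputs of $O(k)$ bits, a truncated random affine map over a binary field is a random hash with an $O(k)$-bit description. In the next two standard facts, the hash $g$ is independent of the other variables.

**Fact 1** (Slepian–Wolf coding [19]). *Let $(X,S)$ consist of $k$ independent copies of a fixed finite pair $(X_1,S_1)$, and fix $\xi>0$. If $g$ has at least $k(H(X_1\mid S_1)+2\xi)$ output bits, then $X$ can be recovered from $(S,g,g(X))$ with error probability $2^{-\Omega(k)}$.*

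**Fact 2** (leftover hashing [20, 16]). *Let $g$ have a range of size $R$. The total variation distance between $(V,g,g(X))$ and $(V,g,\text{uniform})$ is at most*

1. $\sqrt{R\,\mathbb E\max_x\Pr[X=x\mid V]}$, *and also at most*
2. $\delta+\sqrt{R\rho}$, *if the posterior probability of the realized $X$ given $V$ exceeds $\rho$ with probability at most $\delta$.*

## 4 Definition of Regret

We use the oblivious regret of [1]. A *fixed strategy* is a map $f:\mathcal O^m\to\mathcal X_D$, and $F$ is the set of all of them. An *oblivious adversary* $A$ is a sequence of actions chosen in advance. Let $\bar P(D,A,T)$ be the expected average payoff of a defender $D$ over $T$ rounds starting from $\sigma_0$. His regret is
$$\bar R(D,A,T)=\max_{f\in F}\bar P(f,A,T)-\bar P(D,A,T).$$

**Definition 2.** An algorithm is an *efficient $\gamma$-approximate regret minimizer* for $\mathcal G(W)$ if, given a game and $\eta>0$, it has regret at most $\gamma+\eta$ against every oblivious adversary for all $T\ge\mathrm{poly}(n,1/\eta)$, and it plays $T$ rounds in time $\mathrm{poly}(n,1/\eta,T)$.

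The hardness proof of [1] uses the same polynomial bound on the number of rounds, in its Claim 2. Against an oblivious adversary all the notions of $k$-adaptive regret in [1] coincide, so our lower bounds hold for each of them.

## 5 Audit Examples

In the first two examples, $a=1$ is a violation, $a=0$ is proper conduct, and the outcome is a flag.

**Two levels of inspection.** High inspection flags with probability $0.1$ if $a=0$ and $0.9$ if $a=1$. For low inspection the probabilities are $0.1$ and $0.3$. A low inspection can be simulated from a high one: copy its result with probability $1/4$, and otherwise flag with probability $0.1$. So high inspection is least noisy, and this structure lies in the middle row of Table 1. In general $d\succeq d'$ does not require such a simulation [11].

**A lenient test and a strict test.** Let $d\in\{0,1\}$, fix $0<\delta<1/2$, and set
$$\Pr[\text{flag}\mid d,a]=\tfrac12+\delta(d+a-1).$$
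If violations have probability $p$, then $h_d''(p)$ is proportional to $-1/(q(1-q))$, where $q=\frac12+\delta(d+p-1)$. Hence $h_0''-h_1''$ is negative at $p=0$ and positive at $p=1$. Neither test is least noisy, so Theorem 1 applies however small $\delta$ is.

**The structure of [1].** There the adversary's action has a component $a[2]\in\{0,1,2,3\}$. Only defender action $0$ distinguishes $a[2]=0$ from $a[2]=2$, and only action $1$ distinguishes $a[2]=1$ from $a[2]=2$. So no action is least noisy.

## 6 Hardness Results

**Theorem 1.** *Suppose $W$ has no least noisy action. There are constants $\gamma,c>0$ such that, for every sufficiently large $m$, some game in $\mathcal G(W)$ with memory $m$ has the following property. For every defender $D$ and every $T$ with $n\le T\le 2^{n^c}$, there is an oblivious adversary $A$ with $\bar R(D,A,T)>\gamma$.*

For the second theorem, assume that there is a pseudorandom function family $\varphi_\kappa:\{0,1\}^\lambda\to\{0,1\}$ in NC¹ that is secure against polynomial-size circuits. Such families exist under the decisional Diffie–Hellman assumption [21].

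**Theorem 2.** *Under this assumption, let $W$ be two-sided and let $\beta>0$. Then $\mathcal G(W)$ has no efficient $n^{-\beta}$-approximate regret minimizer, even with perfect information.*

**Remark 1.** Theorem 1 contradicts Theorem 5 of [1], which asserts regret $2\gamma+o(1)$ after $n^{O(1/\gamma)}$ rounds. That proof restarts each expert from the defender's state in every block of $m/\gamma$ rounds. It bounds the effect by Claim 4 of [1], which covers only strategies that ignore the state at the start of the block. Fixed strategies need not ignore it, and ours carry a password for $n^{\Omega(1)}$ rounds. No result of [1] is used below.

In our construction the defender earns money by betting on certain moves of the adversary. A password tells him which actions reveal those moves. The password changes regularly, and obtaining the next one requires $n^{\Omega(1)}$ correct choices. One fixed strategy has these choices built in, while a learner receives almost no information about them.

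The construction has a size parameter $k=\Theta(m)$, fixed below.

**Communication.** Since $W$ is two-sided, there are interior mixed actions $p_{+1},p_{-1}$ that give different outcome laws under some action $d^\circ$. There are also actions $e_0,e_1$ that give different outcome laws against some interior $p^\circ$. Each player thus has a binary channel of positive capacity when the other cooperates.

By the channel coding theorem, the adversary can *send* $O(k)$ bits in $O(k)$ rounds while the defender plays $d^\circ$. Likewise the defender can *write* $O(k)$ bits in $O(k)$ rounds while she plays $p^\circ$. Every message can be decoded from the outcomes with error at most $2^{-k}$.

**Probes.** The next claim turns the hypothesis of Theorem 1 into two entropy gaps.

**Claim 1.** *If no action is least noisy, there are actions $d_1,\dots,d_J$, a finite random vector $U=(U_0,\dots,U_J)$, and interior mixed actions $p(U)$ with the following property. When $a$ is drawn from $p(U)$,*
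$$H_1:=\max_j H(U_0\mid O_{d_j})+\sum_{j=1}^J H(U_j\mid U_0,O_{d_j})\;<\;H_1':=\min_d H(U\mid O_d),$$
$$H_2:=\frac1J\sum_{j=1}^J H(U_0,U_j\mid O_{d_j})\;<\;H_2':=\min_d\frac1J\sum_{j=1}^J H(U_0,U_j\mid O_d).$$

Fix $\xi>0$ so that both gaps are at least $(2J+6)\xi$, and fix an integer $\Delta\ge 2H_1'/\xi$.

A *probe* lasts $k$ rounds. In its round $t$, the adversary draws a fresh copy $U^t$ of $U$ and plays from $p(U^t)$. Write $\mathbf U_j=(U_j^1,\dots,U_j^k)$. Probes are used in two ways.

- After a *share probe* she sends fixed hash values of $\mathbf U_0,\dots,\mathbf U_J$. Their lengths are those of Fact 1 for the $J+1$ terms of $H_1$, and they total at most $k(H_1+(2J+2)\xi)+J+1$ bits. A defender who played $d_j$ throughout can decode $\mathbf U_0$ and then $\mathbf U_j$. By Fact 1 and averaging, we can fix the hash functions so that, for every $j$, he recovers the *share* $(\mathbf U_0,\mathbf U_j)$ with error $2^{-\Omega(k)}$.
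- A *ticket probe* uses a *password* $w\in\{1,\dots,J\}^k$. Let $X=(U_0^t,U_{w_t}^t)_{t\le k}$. She draws a fresh random hash $g$ with an $O(k)$-bit description and computes $g(X)=(Y,Z)$. Here $Y$ has $\lceil k(H_2+2\xi)\rceil$ bits and $Z$ has $r=\lfloor\xi k\rfloor$ bits. She sends $g$ and $Y$.

**Adversary strategy.** Let $L$ be the largest number of the form $2^b-1$ that is at most $m/2$. Let $s\in\{\pm1\}^L$ be a maximal-length shift-register sequence, so that its cyclic autocorrelation at every nonzero shift is $-1$. Time is divided into *frames* of $L$ rounds, and $N$ frames form an *epoch*. Fix distinct adversary actions $a_0,a_1$. Frame $i$ of an epoch begins with five fields.

1. *Index.* She sends $i$, using $k$ bits.
2. *Share.* She runs a share probe and sends its hash values. Call the shares $X_{i,1},\dots,X_{i,J}$.
3. *Ticket.* She runs a ticket probe with the epoch's password and sends $(g,Y)$.
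4. *Memo.* She plays $p^\circ$ for long enough that the defender can write two passwords.
5. *Bets.* This field lasts $r\Delta$ rounds. In its round $u\Delta$, called a *betting position*, she plays $a_{Z_u}$. In its other rounds she plays $p^\circ$.

The fields take $\ell=O(k)$ rounds in all. At each remaining position $t$ of the frame she plays $p_{s_t}$.

At the start of the game she draws a *key* $\kappa=(j_i,\phi_i)_{i\le N}$ with independent uniform components. Here $j_i\in\{1,\dots,J\}$, and $\phi_i$ is a function from shares to passwords. The first password is uniform. Each later one is
$$w=\sum_{i=1}^N\phi_i(X_{i,j_i}),\tag{1}$$
computed from the preceding epoch, with addition coordinatewise modulo $J$. Call this randomized oblivious adversary $A^*$.

Outside betting positions, she draws each action with fresh coins from one of finitely many interior distributions. Choose $\varepsilon\in(0,1/2]$ so that each of them gives $a_1$ probability at most $1-\varepsilon$.

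**The clock.** Choose $\psi:\mathcal O\to\mathbb R$ with mean $\pm1$ under $(d^\circ,p_{\pm1})$. Now fix $k=\Theta(m)$ small enough that $\ell\le L/(32(1+\|\psi\|_\infty))$.

Say that round $t$ *rings* if $\sum_{i=1}^L s_i\psi(O^{t-L+i})\ge L/2$. It is a *tick* if it rings and none of the preceding $\lfloor L/2\rfloor$ rounds does. In round $t$, the *clock* shows $i\in\{1,\dots,\ell\}$ if round $t-i$ is a tick, and it shows $0$ if there is no such $i$. Ticks are more than $L/2$ apart, so this is well defined. The clock depends only on the last $2L\le m$ outcomes, so it is a function of the state.

**Rewards.** The defender *bets* if he plays $e_1$ while the clock shows a betting position. The payoff is
$$P(\sigma,d,a)=\begin{cases}\frac12+\frac12\big(\mathbf 1[a=a_1]-1+\varepsilon\big)&\text{if he bets},\\[2pt] \frac12&\text{otherwise}.\end{cases}$$
He may be able to falsify the clock and bet at other times. By the choice of $\varepsilon$, such bets have no expected gain. They do reveal information about $a$, and the proofs account for this.

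**Analysis.** The argument has three steps.

1. The clock works, and a fixed strategy that knows the key wins its bets (Claims 2 and 3).
2. For exponentially many rounds, no learner can tell the passwords from independent uniform ones (Claim 4).
3. Against independent uniform passwords, betting gains almost nothing (Claim 5).

The constants hidden in $\Omega(k)$ below do not depend on $N$. We take $N=\lfloor2^{c'k}\rfloor$, with $c'\le1/2$ so small that each of these error bounds satisfies $(NL)^2\,2^{-\Omega(k)}=o(1)$. Then $N=n^{\Omega(1)}$ and $NL=o(n)$.

**Claim 2.** *Along every outcome sequence, the rounds in which the clock shows a betting position are at least $\Delta$ apart. Suppose also that the defender plays $d^\circ$ whenever the clock shows $0$. Then in each round $t>2L$, except with probability $2^{-\Omega(k)}$, the clock shows the position of $t$ in its frame if that position is at most $\ell$, and shows $0$ otherwise.*

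**Claim 3.** *There are fixed strategies $f_\kappa$ such that, averaged over $\kappa$, the expected average payoff of $f_\kappa$ against $A^*$ is at least $\frac12+\frac{\varepsilon r}{4L}-o(1)$ in each epoch after the second.*

Let $A'$ behave like $A^*$, except that it draws an independent uniform password for each epoch.

**Claim 4.** *For every defender, the laws of his view over $E$ epochs against $A^*$ and against $A'$ are within total variation distance $E\,2^{-\Omega(N)}$.*

**Claim 5.** *Against $A'$, every defender has expected average payoff at most $\frac12+N2^{-\Omega(k)}$ in each epoch.*

Appendix A proves Claims 1–5 and Theorem 2.

*Proof of Theorem 1.* Choose $c>0$ with $n^c=o(N)$, and let $n\le T\le2^{n^c}$. The first two epochs and any incomplete last epoch form an $o(1)$ fraction of the rounds. By Claims 4 and 5, $D$ earns at most $\frac12+o(1)$ per round against $A^*$. By Claim 3,
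$$\mathbb E\big[\bar P(f_\kappa,A^*,T)-\bar P(D,A^*,T)\big]\ge\frac{\varepsilon r}{4L}-o(1),$$
where the expectation is over all of the adversary's coins. Since $r/L=\Omega(1)$, the right side exceeds a constant $\gamma>0$ for large $m$. Some setting of her coins attains at least this expectation. That setting determines a fixed strategy $f_\kappa$ and an oblivious action sequence with regret above $\gamma$. ∎

## 7 Regret Minimization Algorithms

### 7.1 Reduction to Repeated Games

Suppose that all probabilities in $W$ are at least $\nu>0$. Given $\gamma\in(0,1)$, put $K=\lceil m\nu^{-m}/\gamma\rceil$, which is polynomial in $n/\gamma$. Divide time into *episodes* of $K+m$ rounds. For an episode with adversary actions $\vec a$, let $V_f(\vec a)$ be the expected average payoff of $f$ in the last $K$ rounds, when it starts the episode from $\sigma_0$.

**Claim 6.** *From any starting state, the expected average payoff of $f$ over the episode is within $2\gamma$ of $V_f(\vec a)$.*

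The bandit algorithm Exp3 [22] has expected total regret $O(\sqrt{EM\log M})$ over $E$ plays with $M$ arms. Running it over episodes, with $F$ as the set of arms, gives regret $O(\gamma)$ after $2^{O(n)}\mathrm{poly}(1/\gamma)$ rounds. This is the upper bound in the last row of Table 1.

### 7.2 Structures with a Least Noisy Action

**Theorem 3.** *Suppose $W$ has full support and a least noisy action $d^*$. There is a constant $C$ such that, for every game in $\mathcal G(W)$ and every $\gamma\in(0,1)$, some defender has regret at most $\gamma$ against every oblivious adversary for all $T\ge(n/\gamma)^C$.*

The algorithm evaluates all fixed strategies at once by playing $d^*$. It may be impossible to simulate their outcomes from those of $d^*$. The next claim gives signed estimators instead, with a bound that does not grow with the number of rounds.

**Claim 7.** *Run a deterministic strategy for $\tau$ rounds, choosing each action from the earlier outcomes. Let $\mu(\vec a)$ be the probability of a given event about its outcomes. Let $Y$ be the outcomes of playing $d^*$ for $\tau$ rounds. For every $\eta\in(0,1]$ there is a function $G$ with $|G|\le2/\eta$ such that*
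$$\big|\mathbb E[G(Y)\mid\vec a]-\mu(\vec a)\big|\le\eta\qquad\text{for all }\vec a\in\mathcal X_A^\tau.$$

Take $\eta=\gamma/n$. Let $G_{f,\tau,\sigma}$ be this estimator for the event that $f$, started from $\sigma_0$, is in state $\sigma$ after $\tau$ rounds.

**Algorithm.** Maintain exponential weights over $F$. In each episode do one of the following.

- With probability $1-\gamma$, play a strategy drawn from the weights, and report gain $0$ for every $f$.
- With probability $\gamma$, *explore*. Draw $\tau$ uniformly from $\{0,\dots,K-1\}$. Play $d^*$ for $\tau$ rounds and record the outcomes $Y$. Then play $m+1$ independent uniform actions, and let $y$ be the last payoff. Finish the episode arbitrarily.

After exploring, let $\chi_{f,\sigma}$ indicate that the $m+1$ random actions are those that $f$ would have played from state $\sigma$, given the outcomes observed. Report the gain $\hat V_f/\gamma$ for each $f$, where
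$$\hat V_f=|\mathcal X_D|^{m+1}\,y\sum_\sigma G_{f,\tau,\sigma}(Y)\,\chi_{f,\sigma}.\tag{2}$$

This algorithm is not computationally efficient. By Theorem 2, that is unavoidable for two-sided $W$ under the stated assumption. The remaining structures are handled by known algorithms.

**Theorem 4.** *If $W$ has full support and is not two-sided, then $\mathcal G(W)$ has an efficient $0$-approximate regret minimizer.*

Appendix B contains the proofs for this section.

## 8 Open Questions

1. The positive results assume full support. Which structures with zero entries and a least noisy action allow polynomially many rounds?
2. Our constants $\gamma$ and $c$ depend on $W$. What is the best exponent $c$ for a given structure?
3. Can the assumption in Theorem 2 be weakened to the existence of one-way functions, or to NP ≠ RP?

## Appendix A. Hardness Results: Proofs

### Proof of Claim 1

If $d\not\succeq d'$, the continuous function $h_d-h_{d'}$ fails midpoint concavity at some pair of interior points. The uniform distribution $\omega$ on that pair satisfies $I_d(\omega)<I_{d'}(\omega)$. Choose one such *witness* for each ordered pair $(d,d')$ with $d\not\succeq d'$. Let $Q$ be the finite set consisting of the two points of each witness and their midpoint.

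For a distribution $\pi$ of full support on $Q$, let $M(\pi)$ be the set of actions that maximize $I_d(\pi)$. We first show that, for some $\pi$, no member of $M(\pi)$ is less noisy than all its members.

Suppose otherwise. Take any $\pi$, let $d\in M(\pi)$ be less noisy than all of $M(\pi)$, and let $d'\in M(\pi)$. The concave function $h_d-h_{d'}$ attains equality in Jensen's inequality under $\pi$. It therefore agrees on all of $Q$ with a supporting affine function at the mean of $\pi$. So $I_d=I_{d'}$ on every witness. In particular $(d',d)$ has no witness, which gives $d'\succeq d$. Thus $I_d$ and $I_{d'}$ are identical functions.

It follows that each $M(\pi)$ is a single class of actions with identical functions $I_d$. By continuity $M(\pi)$ is locally constant. The distributions of full support form a connected set, so $M(\pi)$ is constant. By continuity again, a member $d$ of this class is a maximizer for every distribution on $Q$, including every witness. Then no pair $(d,d')$ has a witness, so $d$ is least noisy. This is a contradiction.

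Fix a $\pi$ with the property above. Name the members of $M(\pi)$ as $1,\dots,J$, and let $I^*$ be their common value of $I_d(\pi)$. For each $j$ there is a witness $\omega_j$ on which another member of $M(\pi)$ strictly beats $j$. Let $q_j^{\pm1}$ be its two points and $q_j$ their midpoint. Let $d_j$ maximize $I_d(\omega_j)$ over $d\in M(\pi)$.

For a small $\theta>0$, define $U$ as follows.

- For each $j$, with probability $\theta$ we have $U_0=j$. Then $U_j$ is a uniform sign and $p(U)=q_j^{U_j}$.
- For each $q\in Q$, with probability $\pi(q)-\theta\,|\{j:q_j=q\}|$ we have $U_0=q$ and $p(U)=q$.

All unspecified coordinates are $0$. The conditional law of $a$ given $U_0$ is distributed according to $\pi$. Therefore
$$H(U_0\mid O_d)=H(U_0)-I_d(\pi),\qquad H(U_j\mid U_0,O_d)=\theta\,(1-I_d(\omega_j)).$$
Given $U_0$, at most one other coordinate is random. So $H(U\mid O_d)$ is the sum of these $J+1$ quantities, and
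$$H(U\mid O_d)-H_1=I^*-I_d(\pi)+\theta\sum_j\big(I_{d_j}(\omega_j)-I_d(\omega_j)\big).$$
The difference $\frac1J\sum_jH(U_0,U_j\mid O_d)-H_2$ is the same expression with $\theta/J$ in place of $\theta$.

If $d\in M(\pi)$, every summand is nonnegative and the summand $j=d$ is positive. If $d\notin M(\pi)$, then $I^*-I_d(\pi)>0$, and both expressions are positive for small $\theta$. ∎

### Proof of Claim 2

Betting positions that follow the same tick are at least $\Delta$ apart. Those that follow different ticks are at least $L/2-\ell\ge\Delta$ apart for large $m$.

For the second statement, consider the $L$ rounds that end at a round $t\ge L$. At most $3\ell$ of them have a nonzero clock, because ticks are more than $L/2$ apart. At most $\ell$ of them belong to the adversary's five fields. In every other round $u$, the conditional mean of $\psi(O^u)$ given the past is $s_u$, with $s$ extended periodically.

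Hence the conditional means in the ringing test add up to $\sum_i s_is_{t+i}$, with an error of at most $4\ell(1+\|\psi\|_\infty)\le L/8$. This autocorrelation is $L$ if $L$ divides $t$, and $-1$ otherwise. By Azuma's inequality, except with probability $2^{-\Omega(L)}$, round $t$ rings exactly when it ends a frame. A union bound over the fewer than $L$ ringing tests that determine the clock completes the proof. ∎

### Proof of Claim 3

When the clock shows $0$, the strategy $f_\kappa$ plays $d^\circ$. Otherwise it trusts the clock to locate the current frame and the previous memo among the last $m$ outcomes, and it acts as follows.

1. It plays $d^\circ$ whenever the adversary is sending, and it decodes her messages.
2. It reads a pair $(w,v)$ from the previous memo. If the index is $i=1$, it replaces this pair by $(v,0)$.
3. It plays $d_{j_i}$ in the share probe, decodes $X_{i,j_i}$, and adds $\phi_i(X_{i,j_i})$ to $v$.
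4. It plays $d_{w_t}$ in round $t$ of the ticket probe, decodes $X$ using $(g,Y)$, and computes $Z$.
5. It writes $(w,v)$. In the last field it plays $e_1$ at the betting positions with $Z_u=1$, and $e_0$ elsewhere.

Invalid decoded values are replaced by fixed defaults. Each action is determined by the clock and the last $L+\ell\le m$ outcomes, so $f_\kappa$ is a fixed strategy.

Fix an epoch $e\ge3$. From the start of epoch $e-1$, couple $f_\kappa$ with an ideal player who follows the same rules. The ideal player is told the true clock, the messages, the memos he writes and his shares. In epoch $e$ he is also told the ticket strings $X$. The two players agree until $f_\kappa$ first gets one of these wrong. The sum $v$ is reset in the first frame of epoch $e-1$. So the ideal player holds the password (1) in epoch $e$, whatever happened earlier.

Claim 2 bounds the probability of each clock error. In the ideal run, each message, memo and share is decoded wrongly with probability $2^{-\Omega(k)}$. Averaged over the key, the password of epoch $e$ is uniform, and it is independent of the fresh randomness in each ticket probe. So Fact 1 applies to that probe, with side information $(w_t,O^t)$ and conditional entropy $H_2$.

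The total error probability is thus $O(NL)\,2^{-\Omega(k)}=o(1)$. The ideal player gains $\varepsilon/2$ for each bit $Z_u=1$ and loses no bet. Each $Z$ is uniform, so his expected gain is $\varepsilon r/4$ per frame. ∎

### What a probe hides

For Claims 4 and 5 we may fix the defender's coins, so that he is deterministic.

**Lemma 1.** *Fix the view before a probe, and let $V$ be the view after its $k$ rounds. Each of the following holds except with probability $2^{-\Omega(k)}$.*

1. *The realized $(U^1,\dots,U^k)$ has posterior probability at most $2^{-k(H_1'-2\xi)}$ given $V$.*
2. *If $w$ is uniform and independent of $(V,U^1,\dots,U^k)$, the realized $(U_0^t,U_{w_t}^t)_{t\le k}$ has posterior probability at most $2^{-k(H_2'-2\xi)}$ given $(V,w)$.*

*Proof.* In round $t$ the defender observes the outcome. If he bets, he also learns whether $a^t=a_1$. His action, and whether it is a bet, are determined by his earlier view. The posterior is therefore a product over rounds, and its negative logarithm at the realized value is a sum of $k$ nonnegative terms. These terms take finitely many possible values, so they are bounded by a constant.

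In a round without a bet, the term in part 1 has conditional mean $H(U\mid O_{d^t})\ge H_1'$ given the past. For part 2, reveal $w_t$ in round $t$. The conditional mean is then $\frac1J\sum_jH(U_0,U_j\mid O_{d^t})\ge H_2'$.

By Claim 2 there are at most $k/\Delta+1$ bets in the probe. Since $H_2'\le H_1'\le\xi\Delta/2$, for large $k$ the conditional means add up to at least $k(H_1'-\xi)$ in part 1 and at least $k(H_2'-\xi)$ in part 2. Azuma's inequality gives both bounds. ∎

### Proof of Claim 4

Consider the share probe of frame $i$, conditioned on the view before it. For each $V$ in Lemma 1, a guessing rule produces one guess of $(U^1,\dots,U^k)$ for each possible value of the hashes. So its probability of success is at most
$$2^{-\Omega(k)}+2^{k(H_1+(2J+2)\xi)+J+1}\cdot2^{-k(H_1'-2\xi)}\le\tfrac12 .$$

Let $b_{i,j}$ be the largest posterior probability of a value of $X_{i,j}$, given the view at the end of the share field. The $J$ shares together determine $(U^1,\dots,U^k)$. Guessing each share by its most likely value succeeds with probability at least $1-\sum_j(1-\mathbb E\,b_{i,j})$. Hence
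$$\mathbb E\Big[\frac1J\sum_j b_{i,j}\;\Big|\;\text{view before the probe}\Big]\le1-\frac1{2J}.\tag{3}$$

Let $A_e$ use independent uniform passwords in epochs $1,\dots,e$ and rule (1) afterwards. Then $A_1=A^*$, and $A_E$ agrees with $A'$ for $E$ epochs. We compare $A_e$ with $A_{e+1}$.

Under both, play through epoch $e$ is independent of the key. The joint probability of a view through epoch $e$ and of given values of its $N$ share probes has one factor for each probe, and one further factor that involves none of them. So these probes are independent given that view, and each keeps the posterior it had at the end of its field.

Let $V$ now denote this view together with $(j_1,\dots,j_N)$, and let $X=(X_{i,j_i})_{i\le N}$. Averaging over the $j_i$ and applying (3) frame by frame gives
$$\mathbb E\max_x\Pr[X=x\mid V]=\mathbb E\prod_{i=1}^N\Big(\frac1J\sum_jb_{i,j}\Big)\le\Big(1-\frac1{2J}\Big)^N.$$

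The map $x\mapsto\sum_i\phi_i(x_i)$ is a random hash independent of $(X,V)$. By Fact 2(1), replacing the next password by a uniform one changes the joint law of the view, the key and that password by at most
$$\sqrt{J^k\,(1-1/(2J))^N}=2^{-\Omega(N)}.$$
Under both adversaries, the rest of the view is generated in the same way from these three objects and fresh coins. Summing over $e$ proves the claim. ∎

### Proof of Claim 5

Fix an epoch with uniform password $w$. Replace its pairs $(Y,Z)$ by independent uniform strings, one frame at a time, starting with the first frame.

When frame $i$ is treated, the earlier pairs have already been replaced. So $w$ is independent of all play through the $k$ rounds of the $i$th ticket probe. By Lemma 1(2) and Fact 2(2), replacing this pair changes the joint law of the view so far, $w$, $g$ and $(Y,Z)$ by at most
$$2^{-\Omega(k)}+\sqrt{2^{k(H_2+3\xi)+1}\cdot2^{-k(H_2'-2\xi)}}=2^{-\Omega(k)}.$$
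The remaining view in the epoch is generated from these objects and fresh coins. So the $N$ replacements change the law of the view, which includes the payoffs, by at most $N2^{-\Omega(k)}$.

After all replacements, consider the probability of $a_1$ given the defender's earlier view. It equals $1/2\le1-\varepsilon$ at a true betting position, and it is at most $1-\varepsilon$ in every other round. Hence every round has expected payoff at most $1/2$. ∎

### Proof of Theorem 2

By Barrington's theorem [23], each $\varphi_\kappa$ has a branching program of width 5 and polynomial length. After padding with identity steps, all these programs have the same length $N=\lambda^{O(1)}$ and read the input bits in cyclic order.

Use the game of Section 6 without the share and ticket fields, and with $r=\Delta=1$. Communication and Claim 2 require only that $W$ is two-sided. Take $m=\lceil C\log\lambda\rceil$, with $C$ so large that $N\le2^{c'k}$ and $n^{-\beta}\le\varepsilon/(20NL)$. Then $n=\mathrm{poly}(\lambda)$.

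The adversary draws a key $\kappa$ once, and a uniform $x\in\{0,1\}^\lambda$ for each epoch. In frame $i$ she sends $i$ and the bit of $x$ that is read at step $i$. At the betting position of frame $N$ she plays $a_{\varphi_\kappa(x)}$. At the other betting positions she plays $a_0$.

A fixed strategy can keep the program's state in its memo, reset it at index 1, and bet in frame $N$ exactly when the program accepts. As in Claim 3, it errs with probability $O(NL)\,2^{-\Omega(k)}=o(1/(NL))$ in each epoch after the first. Pseudorandomness gives $\Pr[\varphi_\kappa(x)=1]=\frac12\pm o(1)$. So over at least $(NL)^2$ complete epochs, this strategy earns at least $\frac12+\varepsilon/(5NL)$ per round in expectation.

Run an efficient $n^{-\beta}$-approximate regret minimizer with $\eta=n^{-\beta}$. Over a suitable polynomial number of epochs, it earns at least $\frac12+\varepsilon/(10NL)$ per round in expectation.

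Now replace $\varphi_\kappa$ by a uniformly random function. Unless an input repeats, which has negligible probability, each label is a fresh fair bit. Then no bet has positive expected gain, even if the defender sees all past actions. A polynomial-size oracle circuit can simulate the game to negligible error and accept with probability equal to the average payoff. It distinguishes the two cases with advantage $1/\mathrm{poly}(\lambda)$, a contradiction. ∎

## Appendix B. Regret Minimization Algorithms: Proofs

### Proof of Claim 6

Couple two runs of $f$ that start from different states and face the same adversary actions. In each window of $m$ rounds, with probability at least $\nu^m$ both produce the same prescribed string of outcomes. From then on they can be kept equal. The expected time until they meet is at most $m\nu^{-m}\le\gamma K$, so their expected average payoffs differ by at most $\gamma$. Omitting the first $m$ rounds changes an average by at most $m/K\le\gamma$. ∎

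### Proof of Claim 7

Let $\alpha_0,\alpha_1$ be distributions on $\mathcal X_A^\tau$. Draw a uniform bit $B$, and then draw $\vec a$ from $\alpha_B$. Let $O_1,\dots,O_\tau$ be the outcomes of the strategy, generated independently of $Y$ given $\vec a$.

Put $S_t=(O_{<t},Y_{>t})$. Given $S_t$, the strategy's action in round $t$ is fixed, and $O_t$ and $Y_t$ depend on $B$ only through the adversary's action in that round. So Definition 1 gives $I(B;O_t\mid S_t)\le I(B;Y_t\mid S_t)$. By the chain rule,
$$I(B;O_{\le t},Y_{>t})\le I(B;O_{<t},Y_{\ge t}).$$
Applying this for $t=\tau,\dots,1$ yields $I(B;O_1,\dots,O_\tau)\le I(B;Y)$.

Suppose a uniform bit selects one of two laws at total variation distance $z$. The information that a sample carries about the bit is at least $z^2/2$, by Pinsker's inequality. It is at most $z$, because the two laws share a common component of weight $1-z$. Hence, if the laws of $Y$ under $\alpha_0$ and $\alpha_1$ are within distance $z$, then
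$$|\mathbb E_{\alpha_0}\mu-\mathbb E_{\alpha_1}\mu|\le\sqrt{2z}.\tag{4}$$

Let $\zeta$ be a signed measure on $\mathcal X_A^\tau$ with $\|\zeta\|_1\le1$. Let $z(\zeta)$ be the $\ell_1$ norm of the signed measure that it induces on $Y$. The total mass $\zeta(1)$ has absolute value at most $z(\zeta)$.

Complete the positive and negative parts of $\zeta$ to probability distributions $\alpha_0$ and $\alpha_1$ by adding mass at one fixed sequence. Then $\alpha_0-\alpha_1$ differs from $\zeta$ by a point mass of size $|\zeta(1)|$. The two laws of $Y$ are therefore within total variation distance $z(\zeta)$. By (4),
$$\Big|\sum_{\vec a}\zeta(\vec a)\mu(\vec a)\Big|\le\sqrt{2z(\zeta)}+z(\zeta)\le\eta+\frac2\eta\, z(\zeta).$$
The minimax theorem now gives
$$\min_{|G|\le2/\eta}\;\max_{\vec a}\big|\mu(\vec a)-\mathbb E[G(Y)\mid\vec a]\big|=\max_{\|\zeta\|_1\le1}\Big(\sum_{\vec a}\zeta(\vec a)\mu(\vec a)-\frac2\eta\, z(\zeta)\Big)\le\eta.\qquad∎$$

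### Proof of Theorem 3

Fix an exploration episode, its adversary actions $\vec a$, and the earlier history. Let $\rho_{f,\tau}(\sigma)\in[0,1]$ be the expected payoff of $f$ in round $\tau+m+1$ when it is in state $\sigma$ after $\tau$ rounds.

After the first $m$ random actions, the real state consists entirely of their outcomes. So whenever $\chi_{f,\sigma}=1$, the payoff $y$ is the one that $f$ would have received. Importance weighting gives
$$\mathbb E\big[\,|\mathcal X_D|^{m+1}\chi_{f,\sigma}\,y\;\big|\;\tau,Y\big]=\rho_{f,\tau}(\sigma).$$
On the other hand,
$$V_f(\vec a)=\frac1K\sum_{\tau=0}^{K-1}\sum_\sigma\Pr[f\text{ is in }\sigma\text{ after }\tau\text{ rounds}]\;\rho_{f,\tau}(\sigma).$$
By (2) and Claim 7, $|\mathbb E\hat V_f-V_f(\vec a)|\le n\eta=\gamma$.

Thus in every episode the reported gain of $f$ has conditional mean within $\gamma$ of $V_f(\vec a)$. Its absolute value is at most $R=2n^2|\mathcal X_D|^{m+1}/\gamma^2$, which is polynomial in $n/\gamma$.

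For gains in $[-R,R]$, exponential weights with a decreasing learning rate has total regret $O(R\sqrt{E\log|F|})$ after any number $E$ of episodes [24, Theorem 2.3]. The weights used in an episode depend only on earlier episodes. Take expectations, apply Claim 6 to the defender and to the comparator, and charge $\gamma$ for exploration. The average regret after $E$ episodes is then
$$O(\gamma)+O\big(R\sqrt{n/E}\big).$$
An incomplete last episode adds at most $1/E$. The total is $O(\gamma)$ once $E\ge nR^2/\gamma^2$. Rescaling $\gamma$ proves the theorem. ∎

### Proof of Theorem 4

Suppose first that $W$ does not depend on $d$. Then the sequence of states can be drawn in advance, and it is the same for the defender and for every fixed strategy. Running one copy of Exp3 for each state gives average regret $O(\sqrt{n/T})$.

Suppose instead that $W$ does not depend on $a$. In each episode, maintain a simulated state that starts at $\sigma_0$ and is updated with the observed outcomes. After $m$ rounds it equals the real state. Count the first $m$ payoffs as zero.

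This gives an episodic Markov decision process with known transitions, $K+m$ layers of $n$ states, oblivious rewards and bandit feedback. Each $f\in F$ is a policy of value $KV_f(\vec a)$. For such processes, the algorithm of Zimin and Neu [25] runs in polynomial time and has total regret $\mathrm{poly}(K,n)\sqrt E$ over $E$ episodes against every policy. By Claim 6, the average regret in the game is $O(\gamma)$ after $\mathrm{poly}(n/\gamma)$ rounds. Taking $\gamma$ to be a small multiple of the accuracy $\eta$ in Definition 2 completes the proof. ∎
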